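\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Tmix}{T_{\rm mix}}
\newcommand{\veps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Restless Markov Bandits Have No Small\\ MDP Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Algorithms that compete with the best policy in a restless Markov bandit typically run on a finite MDP whose states record the recent observations. We determine how large such a representation has to be. With $K$ arms, $S$ states in total and mixing time $\Tmix$, regret $\tilde O(\sqrt T)$, or even $T^{0.99}$, takes $S^{\Theta(\min\{K,\Tmix\log T\})}$ states in the worst case, whatever the states encode and even if all parameters are known. Further, the smallest MDP or linear program that gives the optimal average reward within $\veps$ for all reward functions has worst-case size $S^{\Theta(\Tmix\log(1/\veps))}$. Both bounds are unconditional, and both are superpolynomial even when every arm has mixing time one.
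\end{abstract}

\section{Introduction}\label{sec:intro}

In a restless Markov bandit each arm is a Markov chain that moves at every step, regardless of what the player does. The player pulls one arm per step, sees the state of that arm only, and collects a reward depending on this state. Think of a radio that listens to one of several channels at a time. What it heard a few steps ago says something about that channel now, so a good policy keeps track of several old observations at once.

Ortner, Ryabko, Auer and Munos \cite{oram} proved $\tilde O(\sqrt T)$ regret against the best such policy. Following \cite{teli}, they describe the problem by a Markov decision process (MDP) whose state lists the last observation of every arm together with its age. They merge all ages beyond roughly $\Tmix\log T$ and learn the result with colored UCRL2. They also show that index policies, which summarize each arm by a single number, are suboptimal. This leaves a wide range between one number per arm and the full table of joint observations. The size of that table has been singled out as a main drawback of the approach \cite{whl}. It is natural to hope for a representation of polynomial size, at least for rapidly mixing arms. After all, the problem has few parameters, the arms are independent, and the player cannot influence them.

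The classical negative results do not exclude this. The PSPACE-hardness theorem of \cite{pats} uses arms whose dynamics depend on the actions. The NP-hardness results of \cite{gms,basu,lsd} use models in which the dependence on the time between pulls is prescribed directly, and does not have to come from the powers of a transition matrix. For observable POMDPs, quasi-polynomial time is sufficient and, under the exponential time hypothesis, necessary \cite{gmr}, but these are controlled and have no product structure. For the present model, \cite{gms} show that with two-state arms Whittle's linear program \cite{whittle} can be off by a factor $e/(e-1)$. This concerns one particular program. We know of no earlier unconditional bound that holds for all representations.

We show that \emph{the aggregated MDP of \cite{oram} has the smallest possible size, up to a constant in the exponent}. We prove this for two meanings of ``representation''. In the first, it is the finite memory on which a policy runs. We show that with fewer states than roughly the product of the arms' state spaces, the regret is almost linear. In the second, it is any MDP or linear program from which the optimal average reward can be read off for all reward functions. Both proofs rest on an embedding lemma, which says that rapidly mixing, uncontrolled arms can imitate any bounded dependence of the reward on the time since the last pull, up to times of order $\Tmix\log T$.

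\section{Preliminaries}\label{sec:setting}

There are $K$ independent arms. Arm $j$ is an irreducible aperiodic Markov chain with state space $S_j$, transition matrix $P_j$, stationary distribution $\mu_j$ and mean rewards $r_j(s)\in[0,1]$. We set $S:=\sum_j|S_j|$ and collect the mean rewards in a vector $r\in[0,1]^S$. Unless stated otherwise, the chains are stationary from time~$0$. At each step $t\geq1$ the player pulls an arm, observes its state and receives a reward $r_t$.

Let $V_T$ be the largest expected reward achievable in $T$ steps when all parameters are known. By stationarity $V_{T+T'}\geq V_T+V_{T'}$, so the optimal average reward satisfies
\begin{equation}\label{eq:rho}
 \rho^*=\rho^*(r):=\lim_{T\to\infty}V_T/T=\sup_T V_T/T .
\end{equation}
The \emph{regret} is $T\rho^*-\E\sum_{t\leq T}r_t$. Logarithms are to base $2$.

\subsubsection{Mixing Times and Diameter}
As in \cite{oram}, $\Tmix$ is the least $t\geq1$ such that $\|P_j^t(s,\cdot)-\mu_j\|_1\leq\frac14$ for all $j$ and $s$. Then
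\begin{equation}\label{eq:tmix}
 \|P_j^t(s,\cdot)-\mu_j\|_1\leq\veps\quad\text{for all } t\geq\Tmix\lceil\log\tfrac1\veps\rceil .
\end{equation}
Let $D$ be the largest expected hitting time between two states of the same arm, and put
\[
 H:=2K\,\Tmix\,(D+1)\lceil\log(D+2)\rceil .
\]
Lemma~\ref{lem:forget} in the appendix shows that the optimal $T$-step reward is within $H$ of $T\rho^*$ for any initial states. Thus the stationary start is only a convenience.

\subsubsection{Representations}
A \emph{policy with $M$ states} keeps a memory state in $\{1,\dots,M\}$. It chooses the arm as a function of the time and the memory state. It then updates the memory state as a function of the time, the old memory state and the observation.

\begin{definition}
An algorithm \emph{has memory $M$} if it proceeds in episodes and follows a policy with $M$ states in each of them. The choice of this policy and of its initial state, and the decision to end an episode, may depend on the entire history, on a random seed and on the true parameters. We write $J$ for the number of episodes within $T$ steps.
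\end{definition}

Colored UCRL2 has this form, as does any episodic method that runs a policy of an $M$-state summary of the history which is updated from step to step. The statistics stored for choosing the next policy are not counted.

\begin{definition}
Fix the transition matrices. A \emph{linear representation of size $M$} consists of a polytope $\mathcal Z$, described by $M$ inequalities and any number of equations, and a function $\Lambda(r,z)$ that is affine in each argument. It is \emph{$\veps$-accurate} if
\[
 \big|\max_{z\in\mathcal Z}\Lambda(r,z)-\rho^*(r)\big|\leq\veps\quad\text{for all } r\in[0,1]^S .
\]
\end{definition}

Consider an MDP with $M$ state-action pairs whose transitions do not depend on $r$ and whose rewards are affine in $r$. It gives a linear representation of size $M$: take for $\mathcal Z$ its stationary state-action frequencies. The maximum is then the optimal average reward from the best initial state \cite{puterman}. No efficient way of constructing the representation is required.

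\section{Examples}\label{sec:ex}

Two small arms illustrate the obstacle to a lower bound and the way around it.

\begin{example}\label{ex:sticky}
A \emph{sticky} chain keeps its state with probability $\lambda$ and otherwise redraws it from a distribution $\nu$. Let the reward in state $z$ be $\frac12+g(z)$, where $g$ has mean zero under $\nu$. If the player saw $z$ exactly $n$ steps ago, a pull is worth $\frac12+\lambda^ng(z)$. For $\lambda=\frac1{16}$ the mixing time is $1$. Still, an observation of age $\frac1{100}\log T$ has weight $T^{-1/25}$, far above the accuracy $T^{-1/2}$ that we aim for. The obstacle is that the observation was worth much more when it was fresh, so the player has no evident reason to keep it for so long.
\end{example}

\begin{example}\label{ex:timer}
Consider a chain on $\{0,1,2\}$ that jumps from any state to $1$ with a small probability $p$, moves from $1$ to $2$ with probability $\lambda$, and otherwise goes to $0$. Before rescaling, give the three states rewards $0$, $-1/p$ and $2/(p\lambda)$. The player nearly always sees state $0$. After that, a pull one step later is worth $-1$, and any later pull is worth $+1$. The arm appears to need a rest, although pulls have no effect on it.

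A player who happens to see state $1$ can gain an extra $2/p$ by pulling again at once. This is rare, but too large to ignore. We will cancel it by lowering the reward of state $1$ by the same amount.
\end{example}

\section{Main Results}\label{sec:res}

\begin{theorem}\label{thm:memory}
For every $\alpha\in(0,\frac12)$ there is $c>0$ with the following property. Let $T$ be sufficiently large, and let $m,\tau,K$ be integers with $2\leq m\leq T^c$, $1\leq\tau\leq T^c$ and $3\leq K\leq c\,\tau\log T$. Then there is a $K$-armed restless bandit with
\[
 \Tmix\leq\tau,\qquad H\leq T^\alpha,\qquad |S_j|\leq m\,\tau\log T\ \text{ for all } j,
\]
on which every algorithm with memory at most $\frac12m^{K-2}$ has regret at least $T^{1-\alpha}-\E J$ after $T$ steps.
\end{theorem}

\begin{theorem}\label{thm:lp}
There is $c>0$ with the following property. Let $S$ be sufficiently large, let $\tau\geq1$ be an integer, and suppose that $(\tau\log\frac1\veps)^{1/c}\leq S\leq\frac1\veps$. Then there are arms with at most $S$ states in total, $\Tmix\leq\tau$ and $H\leq1/\veps$, for which every $\veps$-accurate linear representation has size at least
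\[
 S^{\,c\,\tau\log(1/\veps)} .
\]
\end{theorem}

The aggregation of \cite{oram} matches both bounds.

\begin{theorem}\label{thm:upper}
For any restless bandit let $M(W):=\min\{(S+1)^W,\prod_j(W|S_j|+1)\}$.
\begin{enumerate}
\item[(i)] For $W=\Tmix\lceil2\log T\rceil$ there is a policy with $M(W)$ states, depending on the true parameters, whose regret after $T$ steps is at most $H+1$.
\item[(ii)] For $\veps\leq\frac12$ and some $W=O(\Tmix\log(H/\veps))$ there is an $\veps$-accurate linear representation of size at most $K\cdot M(W)$.
\end{enumerate}
\end{theorem}

\begin{remark}
On the instances of Theorem~\ref{thm:memory}, $m^K(\tau\log T)^{O(K)}$ states give regret $T^\alpha+1$, while $\frac12m^{K-2}$ states give about $T^{1-\alpha}$ or more. So for large $m$ and $K$, essentially the whole product $\prod_j|S_j|$ is needed. Larger $K$ are covered by adding arms with reward $0$. For $m\geq K\tau\log T$, the required number of states is therefore $S^{\Theta(\min\{K,\tau\log T\})}$.
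\end{remark}

\begin{remark}
Take $\tau=1$, $\veps=1/\sqrt T$, and let $S$ be a small power of $T$. Then both lower bounds are $T^{\Omega(\log T)}$. At the other end, for $\veps=1/S$ and $\tau$ a small power of $S$, Theorem~\ref{thm:lp} gives size $2^{S^{\Omega(1)}}$.
\end{remark}

\section{Constructing the Bandits}\label{sec:constr}

\subsubsection{Timing Games}
We design the hard instances in a richer model, which adds delay-dependent rewards in the sense of \cite{recharging,lsd} to the sticky chains of Example~\ref{ex:sticky}. Fix $\tau$ and set $\lambda:=16^{-1/\tau}$, so that $1-\lambda\geq1/(2\tau)$.

A \emph{timing game} has arms $0,\dots,K-1$. Arm $j$ carries a stationary sticky chain $\xi_j(t)$, called its \emph{level}, with parameters $\lambda$ and $\nu_j$. These chains are finite and independent, and $\nu_{\min}>0$ is the smallest probability of any level. Arm $j$ also has a function $g_j$ on its levels with mean zero under $\nu_j$, and a \emph{profile} $f_j:\{1,2,\dots,\infty\}\to\mathbb R$. We require that $|f_j|,|g_j|\leq10$, that all profiles are constant from some $N$ on, and that $f_0$ is constant.

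The \emph{gap} of a pull is the time since the previous pull of the same arm, or $\infty$ if there is none. Pulling arm $j$ at time $t$ with gap $n$ reveals $\xi_j(t)$ and pays $f_j(n)+g_j(\xi_j(t))$. Let $\pay_T(\sigma)$ be the expected total payoff of a strategy $\sigma$ in $T$ steps. A level is redrawn within $n$ steps with probability $1-\lambda^n$, so
\begin{equation}\label{eq:decay}
 \E\big[g_j(\xi_j(t+n))\,\big|\,\xi_j(t)\big]=\lambda^ng_j(\xi_j(t)).
\end{equation}

\subsubsection{From Timing Games to Restless Bandits}
The next lemma generalizes Example~\ref{ex:timer}. The correction term $\psi$ in its proof is a form of potential-based reward shaping \cite{nhr}.

\begin{lemma}\label{lem:embed}
Given a timing game and an integer $L\geq1$, let
\[
 p:=\frac{(1-\lambda)\lambda^N}{2KL^2N},\qquad\kappa:=\frac{p\lambda^N}{100}.
\]
There is a $K$-armed restless bandit with deterministic rewards in which arm $j$ has state $(\xi_j(t),Y_j(t))$. The \emph{timers} $Y_j$ take at most $N+1$ values and are independent of the levels, and the following hold.
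\begin{enumerate}
\item[(i)] The transition matrices do not depend on the $f_j$ and $g_j$. Moreover, $\Tmix\leq\tau$ and $D\leq2\tau N/(p\lambda^N\nu_{\min})$.
\item[(ii)] Every algorithm $\sigma$ for the bandit, viewed as a randomized strategy for the game, satisfies $\E\sum_{t\leq T}(r_t-\frac12)\leq\kappa\,\pay_T(\sigma)$ for all $T$.
\item[(iii)] Every strategy $\sigma$ for the game can be turned, without using the $g_j$, into a policy for the bandit with
$\big|\E\sum_{t\leq L+2N}(r_t-\tfrac12)-\kappa\,\pay_L(\sigma)\big|\leq80N\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_0\equiv0$, and give arm $0$ the reward $\frac12+\kappa(f_0+g_0(\xi_0))$. The other timers are independent chains on $\{0,\dots,N\}$. From every state such a chain jumps to $1$ with probability $p$. From $y\in\{1,\dots,N-1\}$ it advances to $y+1$ with probability $\lambda$. With the remaining probability it goes to $0$. Hence for $1\leq i\leq N$ and $n\geq1$,
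\begin{equation}\label{eq:timer}
 \Pr\{Y(t+n)=i\mid Y(t)=y\}=p\lambda^{i-1}\Ind{i\leq n}+\lambda^n\Ind{y\neq0,\ i=y+n}.
\end{equation}

Fix an arm $j\neq0$ and drop the index. With $f(0):=0$, define
\[
 \phi(0):=0,\qquad\phi(i):=\frac{f(i)-f(i-1)}{p\lambda^{i-1}}\quad(1\leq i\leq N).
\]
Let $e(y,n):=\lambda^n\phi(y+n)$ if $y\neq0$ and $y+n\leq N$, and $e(y,n):=0$ otherwise. By \eqref{eq:timer},
\begin{equation}\label{eq:phi}
 \E[\phi(Y(t+n))\mid Y(t)=y]=f(n)+e(y,n),
\end{equation}
and the stationary mean of $\phi$ is $f(\infty)$. Let $\psi(y):=\max_{1\leq n\leq N}e(y,n)$, attained at $n^*(y)$. Then $\psi(0)=0$, $\psi\geq0$, and $e(y,n)\leq\psi(y)$ for all $n$. The reward in state $(z,y)$ is
\[
 \tfrac12+\kappa\big(g(z)+\phi(y)-\psi(y)\big).
\]
It lies in $[0,1]$, since $|\phi|,\psi\leq20/(p\lambda^N)$.

(i) For both the level and the timer, all rows of the transition matrix share a common part of mass $1-\lambda$. So after $\tau$ steps the pair is within $4\lambda^\tau=\frac14$ of stationarity in $\ell_1$. By \eqref{eq:timer}, each state is reached from any state in exactly $N$ steps with probability at least $p\lambda^N(1-\lambda)\nu_{\min}$. This gives irreducibility, aperiodicity and the bound on $D$.

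(ii) Let $y_t$ be the timer value seen at step $t$, let $n_t$ be the gap, and let $y_t^-$ be the timer value seen at the previous pull of the same arm ($0$ if there is none). By \eqref{eq:phi},
\begin{equation}\label{eq:identity}
 \kappa^{-1}\,\E\sum_{t\leq T}(r_t-\tfrac12)=\pay_T(\sigma)-\E\sum_{t\leq T}\big(\psi(y_t)-e(y_t^-,n_t)\big),
\end{equation}
where $\psi$ and $e$ are those of the pulled arm and vanish for arm $0$. Each observation $y_t$ reappears at most once as some $y^-_{t'}$, so the last sum is nonnegative.

(iii) Follow $\sigma$ for $L$ steps and then pull arm $0$, with one exception. As soon as some arm shows a timer value $y\neq0$, abandon $\sigma$. Pull that arm again $n^*(y)$ steps later, and repeat this rule until it shows $0$. Pull arm $0$ at all other remaining steps.

The exception occurs with some probability $\beta\leq KLNp$. Payoffs are at most $20$ in absolute value, so the expected payoff in $L+2N$ steps differs from $\pay_L(\sigma)$ by at most $40N+40L\beta$. The last sum in \eqref{eq:identity} vanishes unless the arm being followed has still not shown $0$ by step $L+2N$, in which case it equals a single value of $\psi$. This case requires a new jump to $1$ within $2N$ steps of the exception. Indeed, without such a jump the timer is $0$ from $N$ steps after the exception onwards, and the pulls are at most $N$ steps apart. So the sum has expectation at most $\beta\cdot2Np\cdot20/(p\lambda^N)$. The total error is at most $40N+40\beta(L+N\lambda^{-N})\leq80N$.
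\qed
\end{proof}

\subsubsection{Choice of Parameters}
Both games below use a number $R\geq\max\{2,\tau\}$, an integer $k$ with $2\leq k\leq\tau\log R$, and
\[
 Q:=\lceil C\tau\log R\rceil,\qquad N:=2Q+1,
\]
where $C$ is a large absolute constant. In particular $Q>2k+2$. Call a quantity \emph{moderate} if it lies between $R^{-O(1)}$ and $R^{O(1)}$, with absolute constants. We have $\lambda^k\geq R^{-4}$ and $\lambda^Q\leq R^{-4C}$. So by the choice of $C$, the product $Q\lambda^{Q-k}$ can be made smaller than any moderate quantity defined without reference to $C$. Once $C$ is fixed, $\lambda^N$ is itself moderate. If $K$, $L$ and $\nu_{\min}$ are moderate, then so are $\kappa$ and $H$ for the bandit of Lemma~\ref{lem:embed}.

\section{Bounds for Two Timing Games}\label{sec:games}

\subsubsection{The Memory Game}
In the first game, $k$ arms should each be pulled once every $Q$ steps. Occasionally arm $0$ makes a competing offer at the last moment. To judge the offer, the player must recall the exact level seen $Q$ steps earlier.

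Let $2\leq m\leq R$, and set
\[
 \eta:=\lambda^Q,\qquad q:=\frac1{200k\tau m^3},\qquad d:=\frac{q\eta}{8\tau m}.
\]
We take $C$ so large that $\eta\leq q/(480k^2\tau m)$. There are $k+1$ arms.
\begin{itemize}
\item Arms $1,\dots,k$ have uniform levels in $\{1,\dots,m\}$ and $g(z):=(z-\frac{m+1}2)/m$. Their profile is $f(Q)=f(2Q)=\eta$, and $f=-1$ for all other gaps. Put $x(z):=\eta(1+g(z))$.
\item Arm $0$ has $f_0=0$ and levels $0,\dots,m-1$, with $\nu_0(\ell)=q$ for $\ell\geq1$. We set $g_0:=y/\lambda$, where $y(\ell):=x(\ell)+\frac\eta{2m}$ for $\ell\geq1$, and $y(0)\in[-\eta,0)$ makes the mean zero.
\end{itemize}
For all levels $z$ and $\ell$,
\begin{equation}\label{eq:compare}
 x(z)>y(\ell)\iff z>\ell,\qquad\text{and}\qquad\tfrac\eta{2m}\leq|x(z)-y(\ell)|\leq3\eta .
\end{equation}
Let $\bar A:=k\,\E\max\{0,x(z)-y(\ell)\}$, for independent uniform $z$ and $\ell\sim\nu_0$. Note that $\bar A\geq d$.

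\begin{lemma}\label{lem:memory}
(i) There is a strategy with $\pay_L\geq(\bar A-\frac d4)\frac LQ-O(Q)$ for all $L$.\\
(ii) Every deterministic algorithm with memory at most $\frac12m^{k-1}$ satisfies
\[
 \pay_T\leq(\bar A-\tfrac{3d}4)\tfrac TQ+\E J+1 .
\]
\end{lemma}

\begin{proof}
Call a pull of an arm $i\geq1$ \emph{timely} if its gap is $Q$ or $2Q$, and \emph{untimely} otherwise. Subtracting $g_0(\xi_0(t))$ from the payoff at every step $t$ does not change expectations. The arm pulled at $t$ is determined by the past. Moreover, the event that arm $i$ has a timely pull at $t$ does not depend on $\xi_i$ after time $t-Q$. By \eqref{eq:decay} we may therefore compute expected payoffs as follows. A pull of arm $0$ counts $0$. A timely pull of arm $i$ at time $t$ counts
\[
 x(\xi_i(t-Q))-y(\xi_0(t-1)).
\]
An untimely pull counts between $-2$ and $-1+\frac12+\eta\leq-\frac14$.

(i) At times $t\equiv2i\pmod Q$ pull arm $i$, unless it was pulled at $t-Q$ and showed a level at most $\xi_0(t-1)$. In all other cases pull arm $0$, so that $\xi_0(t-1)$ is known when it is needed. After the first $Q$ steps there are no untimely pulls. By \eqref{eq:compare}, a time $t\equiv2i$ then counts $\max\{0,x(\xi_i(t-Q))-y(\xi_0(t-1))\}$, except possibly when $\xi_0(t-Q-1)$ and $\xi_0(t-1)$ are both nonzero. This has probability at most $mq(mq+\eta)\leq2m^2q^2$. The expected loss against $\bar A$ is thus at most $6km^2q^2\eta\leq d/4$ per $Q$ steps.

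(ii) Let $s$ be a multiple of $Q$ with $s+2Q\leq T$, and condition on the observations up to time $s$. Let $u_i\in(s,s+Q]$ be congruent modulo $Q$ to the time of the last pull of arm $i$ (arbitrary if there was none). Put
\[
 t_i:=u_i+Q,\qquad Z_i:=\xi_i(u_i),\qquad Z_i':=\xi_i(t_i),\qquad\Gamma_i:=x(Z_i)-y(\xi_0(t_i-1)).
\]
Consider an auxiliary run on $(s,s+2Q]$ of the policy in force at step $s+1$. It sees arm $0$ truthfully. Whenever it pulls an arm $i\geq1$, it is shown $Z_i$ during the first $Q$ steps and $Z_i'$ during the last $Q$ steps. Let
\[
 \tilde A_s:=\sum_{i=1}^k\Gamma_i\,\Ind{\text{the auxiliary run pulls arm $i$ at time $t_i$}},
\]
and let $A_s$ be the total count of the timely pulls in $(s+Q,s+2Q]$ in the real run. Both lie in $[-3k\eta,3k\eta]$. They are equal unless $(s,s+2Q]$ contains an untimely pull or the start of an episode. Each step lies in at most two such intervals, and $12k\eta\leq\frac14$. So each untimely pull pays for the discrepancies it causes, and each episode accounts for at most $\frac14$. Allowing for the last incomplete block,
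\[
 \pay_T\leq\sum_s\E\tilde A_s+\E J+1 .
\]
It remains to show that $\E\tilde A_s\leq\bar A-\frac{3d}4$.

Given the observations up to $s$, the vector $(Z,Z')$ is independent of arm $0$ and within total variation distance $2k\eta$ of uniform. We replace it by a uniform vector, which changes $\E\tilde A_s$ by at most $12k^2\eta^2$. Since $t_i-1\geq s+Q$, we then have $\sum_i\E\max\{0,\Gamma_i\}\leq\bar A+3k\eta^2$. As $15k^2\eta^2\leq d/4$, it suffices to prove
\begin{equation}\label{eq:deficit}
 \E\Big[\sum_i\max\{0,\Gamma_i\}-\tilde A_s\Big]\geq d .
\end{equation}
If two of the $t_i$ coincide, one of the two arms is not pulled at that time. This loses at least $\eta/2$ whenever $\xi_0(t_i-1)=0$, which has probability at least $\frac12$, and \eqref{eq:deficit} follows.

Otherwise $I:=\{i:t_i-1>s+Q\}$ has at least $k-1$ elements, and we use a counting argument familiar from one-way communication complexity (cf.~\cite{knr}). Generate $\xi_0$ after time $s$ from independent instructions $\iota_t$, each being ``stay'' or ``redraw as $\ell$''. Let $\omega$ consist of $Z'$, $\xi_0(s)$ and all instructions. For $i\in I$ and $1\leq\ell<m$, let $\chi_{i\ell}$ indicate that the auxiliary run would pull arm $i$ at $t_i$ if $\iota_{t_i-1}$ were overwritten by ``redraw as $\ell$''. Call $(i,\ell)$ \emph{wrong} if $\chi_{i\ell}\neq\Ind{Z_i>\ell}$.

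The $\chi_{i\ell}$ are determined by $\omega$ and the memory state after step $s+Q$. If no pair is wrong, then $Z_i=1+\sum_\ell\chi_{i\ell}$ for all $i\in I$. For fixed $\omega$ this is possible for at most $\frac12m^{k-1}$ values of $(Z_i)_{i\in I}$. Hence
\[
 \sum_{i,\ell}\Pr\{(i,\ell)\text{ is wrong}\}\geq\tfrac12 .
\]
Whether $(i,\ell)$ is wrong does not depend on $\iota_{t_i-1}$, which equals ``redraw as $\ell$'' with probability $(1-\lambda)q$. If both events occur, arm $i$ contributes at least $\frac\eta{2m}$ to the difference in \eqref{eq:deficit}, by \eqref{eq:compare}. All contributions are nonnegative, so the expectation is at least $\frac12(1-\lambda)q\frac\eta{2m}\geq d$.
\qed
\end{proof}

\subsubsection{The Selection Game}
In the second game the player has to commit to one arm from each of $k$ classes, and is then paid for the largest of their levels. Let $\mathcal V$ be the disjoint union of classes $\mathcal V_1,\dots,\mathcal V_k$, each of size at most $R$. A \emph{selection} $b\subseteq\mathcal V$ contains exactly one element of each class. Let $e_1,\dots,e_B$ be the subsets of $\mathcal V$ with one or two elements, and set
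\[
 \gamma:=\frac1{8kB},\qquad\theta:=\frac{\gamma^2}{2B(|\mathcal V|+1)} .
\]
Choosing variables to optimize an expected extreme value is known to be NP-hard \cite{ggm}. We need an encoding in which the distributions are fixed and only the rewards vary.

\begin{lemma}\label{lem:max}
There are distributions $\nu_v$ ($v\in\mathcal V$) on $\{0,\dots,B\}$, with $\nu_v(0)\geq\frac12$ and all probabilities at least $\gamma/2$, that have the following property. For any costs $c(e_x)\in[0,1]$ there are a number $A$ and a nondecreasing $U:\{0,\dots,B\}\to[0,1]$ with $U(0)=0$ such that, for independent $\xi_v\sim\nu_v$ and every selection $b$,
\[
 \Phi(b):=\E\,U\big(\max_{v\in b}\xi_v\big)=A-\theta\sum_{x:\,e_x\subseteq b}c(e_x).
\]
\end{lemma}

\begin{proof}
For $1\leq x\leq B$ let
\[
 \Pr\{\xi_v<x\}:=(1-\gamma)^{2(B-x+1)+\Ind{v\in e_x}} .
\]
These numbers are at least $\frac12$, and each is at most $1-\gamma$ times the next one (the last being followed by $1$). This gives the stated bounds on $\nu_v$.

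For weights $w(e_x)\in[0,\frac1{2B}]$, let $U(x)-U(x-1):=w(e_x)(1-\gamma)^{-2k(B-x+1)}$. Then $U(B)\leq1$, because $(1-\gamma)^{2kB}\geq\frac34$. Moreover,
\begin{align*}
 \Phi(b)&=U(B)-\sum_xw(e_x)(1-\gamma)^{|e_x\cap b|}\\
 &=U(B)-\sum_xw(e_x)+\gamma\sum_{v\in b}\sum_{x:\,v\in e_x}w(e_x)-\gamma^2\!\!\sum_{x:\,e_x\subseteq b,\,|e_x|=2}\!\!w(e_x).
\end{align*}
Choose $w(e):=\theta\gamma^{-2}c(e)$ for two-element sets $e$, and
\[
 w(\{v\}):=\theta\gamma^{-2}\Big(|\mathcal V|+1-\gamma\,c(\{v\})-\sum_{u\neq v}c(\{u,v\})\Big).
\]
All weights lie in $[0,\frac1{2B}]$, and $\sum_{x:v\in e_x}w(e_x)=\theta\gamma^{-2}(|\mathcal V|+1-\gamma\,c(\{v\}))$. Substituting proves the claim.
\qed
\end{proof}

Fix such a $U$. Let $u_v(x):=U(x)$ for $x\geq1$, and choose $u_v(0)\in[-1,0]$ so that $u_v$ has mean zero under $\nu_v$. This is possible since $\nu_v(0)\geq\frac12$. Set $\zeta:=\lambda^k/20$ and $\delta:=\lambda^{Q-k}$. The game has the following arms.
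\begin{itemize}
\item Each $v\in\mathcal V_i$ is an arm of class $i$, with distribution $\nu_v$ and $g_v:=\zeta\lambda^{-i}u_v$. There are also $Q$ arms of class $k+1$. An arm of class $i\leq k+1$ has profile $f(Q)=0$, $f(i)=f(Q-i)=-1$, and $f=-10$ for all other gaps.
\item One arm, the \emph{host}, has profile $f(2Q)=5$, and $f=-10$ for all other gaps.
\item Arm $0$ has $f_0=-10$.
\end{itemize}
All arms outside $\mathcal V$ have a single level and $g=0$. The idea is that the arms rotate with period $Q$, while the host uses its place only every second time. The best way to fill the resulting hole is to pull one of the preceding arms out of turn.

\begin{lemma}\label{lem:select}
(i) For every selection $b$ there is a strategy $\sigma_b$, not depending on $U$, with
\[
 \Big|\pay_L(\sigma_b)-\frac{3+\zeta\Phi(b)}{2Q}\,L\Big|=O(Q)\quad\text{for all }L .
\]
(ii) With $\Phi^*:=\max_b\Phi(b)$, every strategy satisfies
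\[
 \pay_T\leq\Big(\frac{3+\zeta\Phi^*}{2Q}+(k+2)\delta\Big)T+1 .
\]
\end{lemma}

\begin{proof}
(i) Pull the class-$i$ member of $b$ at times $\equiv-i\pmod Q$. Assign distinct arms of class $k+1$ to the other nonzero residues, and pull the host at multiples of $2Q$. At times $\equiv Q\pmod{2Q}$, pull the member of $b$ that has just shown the largest level. If all of them showed $0$, pull instead the arm that was pulled $k+1$ steps earlier. In every block of $2Q$ steps after the first, the profiles contribute $5-1-1=3$. The $g$-terms of the pulls scheduled in advance have mean zero. By \eqref{eq:decay}, that of the remaining pull has mean $\zeta\Phi(b)$.

(ii) Let the strategy pull arm $0$ after time $T$. By \eqref{eq:decay} we may replace the $g$-term of a pull with gap $n$ by its \emph{bonus} $\lambda^ng(z)$, where $z$ is the level last seen on that arm. The bonus of a first pull is $0$. All bonuses are at most $\frac1{20}$ in absolute value, and at most $\delta$ if $n\geq Q-k$.

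Call a step \emph{regular} if an arm of some class is pulled with gap $Q$, \emph{punctual} if the host is pulled with gap $2Q$, and \emph{irregular} otherwise. A regular step counts at most $\delta$, and an irregular step counts at most $-\frac{19}{20}$. A regular step must repeat the arm pulled $Q$ steps earlier. Therefore:
\begin{itemize}
\item[$(*)$] If the pull at time $t$ has gap $n<Q$, then step $t-n+Q$ is not regular.
\end{itemize}

For each host pull, at time $s$ say, define $G_s:=G_s'+G_s''$ as follows. For $i\leq k$ let $v_i$ be the arm pulled at time $s-i$, provided it has class $i$. Let
\[
 G_s':=\zeta\max\big\{0,\ \max_iu_{v_i}(\xi_{v_i}(s+Q-i))\big\},
\]
where $i$ ranges over the indices for which $v_i$ is defined. Let $G_s'':=\zeta u_v(\xi_v(s+Q))$ if at time $s+Q$ an arm $v$ of some class $i\leq k$ is pulled with gap $Q-i$, and $G_s'':=0$ otherwise. The $v_i$ are determined at time $s$. Except with probability $k\delta$, each of them is redrawn between $s$ and $s+Q-i$. By \eqref{eq:decay}, $G_s''$ has conditional mean at most $\delta$. Hence
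\begin{equation}\label{eq:G}
 G_s\geq-\tfrac1{20},\qquad\E[G_s\mid\text{the host is pulled at }s]\leq\zeta\Phi^*+(k+1)\delta .
\end{equation}

Say that a host pull at $s$ starts a \emph{round} if step $s+2Q$ is punctual. Then $t_1:=s+Q$ is irregular, and we mark it. If its profile value is $-1$, its gap $n_1$ is less than $Q$. In that case $t_2:=t_1-n_1+Q\in(s+Q,s+2Q)$ is irregular by $(*)$, and we mark it too. The \emph{total} of the round is $5$ plus the counts of its marked steps. We claim that it is at most $3+G_s+\delta$, plus $\frac3{20}$ if $(s,s+3Q)$ contains an unmarked irregular step.

If a marked step has profile value $-10$, the total is negative. Otherwise it is at most $3+\frac1{10}\leq3+G_s+\frac3{20}$. So assume that both profile values are $-1$ and that $(s,s+3Q)$ has no unmarked irregular step. Marks of other rounds lie outside this interval, so $t_1$ and $t_2$ are its only irregular steps. Let $n_2<Q$ be the gap at $t_2$. By $(*)$, step $t_2-n_2+Q\in(t_2,s+3Q)$ is not regular. It must then be the punctual step $s+2Q$, which means that $t_2-n_2=t_1$. Thus the same arm, of class $i$ say, is pulled at $t_1$ and $t_2$, and $n_1+n_2=Q$. There are three cases.
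\begin{itemize}
\item If $i=k+1$, both bonuses are $0$, and $G_s=G_s'\geq0$.
\item If $i\leq k$ and $n_1=i$, the arm was pulled at the regular step $s+Q-i$, so it is $v_i$. The bonuses are at most $G_s'=G_s$ and $\delta$.
\item If $i\leq k$ and $n_1=Q-i$, the bonuses are at most $\delta$ and $G_s''\leq G_s$.
\end{itemize}
This proves the claim.

Charge each extra $\frac3{20}$ to an unmarked irregular step in the corresponding interval. For a host pull at $s$ that starts no round, add the nonnegative quantity $G_s-\zeta\Phi^*+\frac1{10}$ to our bound. Charge its $\frac1{10}$ to the next host pull, which is irregular and unmarked. Rounds start at least $2Q$ steps apart, so a step is charged at most $2\cdot\frac3{20}+\frac1{10}<\frac{19}{20}$, which its own negative count covers. The charges that find no step up to $T$ sum to less than $1$. There are at most $T/(2Q)$ rounds, so the counts up to time $T$ sum to at most
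\[
 \delta T+\frac T{2Q}(3+\zeta\Phi^*)+\sum_{\text{host pulls }s}(G_s-\zeta\Phi^*)+1 .
\]
Taking expectations and using \eqref{eq:G} finishes the proof.
\qed
\end{proof}

\section{Proofs}\label{sec:proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:memory}.}
Apply Lemma~\ref{lem:embed} to the memory game with $R=T^c$ and $k=K-1$. By Lemma~\ref{lem:memory}(i), Lemma~\ref{lem:embed}(iii) and \eqref{eq:rho}, a sufficiently large moderate $L$ gives
\[
 \rho^*\geq\tfrac12+\kappa(\bar A-\tfrac d2)/Q .
\]
Consider an algorithm with memory at most $\frac12m^{K-2}$, and fix its seed and the paths of all timers. Since policies may depend on the time, it becomes a deterministic algorithm for the game with the same memory. The levels are independent of what we have fixed, so Lemma~\ref{lem:memory}(ii) applies. After averaging, Lemma~\ref{lem:embed}(ii) shows that the regret is at least
\[
 \kappa\Big(\frac{dT}{4Q}-\E J-1\Big)\geq\frac{\kappa d}{4Q}\,T-\E J .
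\]
Both $4Q/(\kappa d)$ and $H$ are moderate, hence at most $T^\alpha$ if $c$ is small enough. Each arm has at most $(2Q+2)m$ states, which is at most $m\tau\log T$ for small $c$ and large $T$.
\qed\smallskip

For Theorem~\ref{thm:lp} we use the factorization method of Yannakakis \cite{yann}, applied to the matrix $(1-\langle a,b\rangle)^2$ as in \cite{fmptw}. We rely on the following extension of Razborov's corruption lemma \cite{razborov}, which is Lemma~4 of \cite{bfps} with its parameter set to $\frac12$.

\begin{lemma}[\cite{bfps}]\label{lem:bfps}
Let $\mathcal D_0$ and $\mathcal D_1$ be the sets of pairs $(a,b)$ of $\ell$-element subsets of $\{1,\dots,4\ell-1\}$ with $|a\cap b|=0$ and $|a\cap b|=1$, respectively. Let $\E_0$ and $\E_1$ denote the uniform averages over these sets. If $X(a,b)=F(a)G(b)$ with $F,G\geq0$, then
\[
 \tfrac12\E_0X-\E_1X\leq2^{-\ell/(64\ln2)+O(\log\ell)}\max_{\mathcal D_0\cup\mathcal D_1}X .
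\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:lp}.}
Let $c_1$ be a small absolute constant, and let $c$ be much smaller. Put
\[
 R:=\veps^{-c_1},\qquad k:=\lfloor\tau\log R\rfloor,\qquad h:=\lfloor c_1\log S\rfloor .
\]
Then $\tau\leq S^c\leq R$ and $2^h\leq R$. Take the selection game in which each $\mathcal V_i$ is a copy of $\{0,1\}^h$, so that selections correspond to vectors $b\in\{0,1\}^{kh}$.

For $a=(a_1,\dots,a_k)\in\{0,1\}^{kh}$ and $v\in\mathcal V_i$, let $t_v:=\langle a_i,v\rangle$. Use the costs
\[
 c(\{v\}):=\frac{(t_v-1)^2}{2h^2},\qquad c(\{u,v\}):=\frac{t_ut_v}{h^2}.
\]
The costs within a selection $b$ sum to $((1-\langle a,b\rangle)^2+k-1)/(2h^2)$. So Lemma~\ref{lem:max} gives a function $U_a$ and a number $A_a$ with
\[
 \Phi_a(b)=A_a-\frac\theta{2h^2}\,(1-\langle a,b\rangle)^2 .
\]

Now apply Lemma~\ref{lem:embed}. Only the functions $g_v$ depend on $a$. We therefore obtain one set of transition matrices and a reward vector $r_a$ for each $a$. For each $b$, Lemma~\ref{lem:embed}(iii) turns $\sigma_b$ into a policy that does not depend on $a$. Let the probability vector $x_b\in\mathbb R^S$ list the expected frequencies with which this policy observes each state during its $L+2N$ steps. Set
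\[
 \beta_a:=\frac12+\kappa\,\frac{3+\zeta A_a}{2Q},\qquad\Delta:=\frac{\kappa\zeta\theta}{4Qh^2}.
\]
Choose $C$ so that $(k+2)\delta\leq\zeta\theta/(400Qh^2)$, and then take a sufficiently large moderate $L$. Lemmas~\ref{lem:embed} and~\ref{lem:select} give, for all $a$ and $b$,
\begin{equation}\label{eq:values}
 \rho^*(r_a)\leq\beta_a+\tfrac\Delta{100},\qquad
 \big|\beta_a-\langle r_a,x_b\rangle-\Delta(1-\langle a,b\rangle)^2\big|\leq\tfrac\Delta{100}.
\end{equation}
As $\Delta$ and $H$ are moderate, a small $c_1$ ensures that $\veps\leq\Delta/100$ and $H\leq1/\veps$. There are $k2^h+Q+2$ arms with at most $(2Q+2)(B+1)$ states each, where $B\leq k^24^h$. Since $k,Q=O(S^c)$, the total number of states is $O(S^{4c+3c_1})$, which is at most $S$.

Let $(\mathcal Z,\Lambda)$ be an $\veps$-accurate linear representation of size $M$. We first find a point of $\mathcal Z$ that imitates $x_b$. By \eqref{eq:rho}, $\max_z\Lambda(r,z)\geq\langle r,x_b\rangle-\veps$ for all reward vectors $r$. By the minimax theorem there is a single $z_b\in\mathcal Z$ with $\Lambda(r,z_b)\geq\langle r,x_b\rangle-\veps$ for all $r$. Applying this to $\mathbf1-r$ and using $\rho^*(\frac12\mathbf1)=\frac12$, we also get
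\[
 \Lambda(r,z_b)=2\Lambda(\tfrac12\mathbf1,z_b)-\Lambda(\mathbf1-r,z_b)\leq\langle r,x_b\rangle+3\veps .
\]

By \eqref{eq:values}, the affine function $z\mapsto\beta_a+\frac\Delta{100}+\veps-\Lambda(r_a,z)$ is nonnegative on $\mathcal Z$. By Farkas' lemma, it agrees on $\mathcal Z$ with a nonnegative combination of the constant $1$ and the slacks of the $M$ inequalities. Consequently the matrix
\[
 X(a,b):=\Delta^{-1}\big(\beta_a+\tfrac\Delta{100}+\veps-\Lambda(r_a,z_b)\big)
\]
is a sum of $M+1$ products $F(a)G(b)$ of nonnegative functions. The estimates above show that $|X(a,b)-(1-\langle a,b\rangle)^2|\leq0.1$.

Let $\ell:=\lfloor(kh+1)/4\rfloor$, and identify sets with their indicator vectors. Then $X\in[0.9,1.1]$ on $\mathcal D_0$ and $X\leq0.1$ on $\mathcal D_1$. Each of the products is at most $X$. Summing Lemma~\ref{lem:bfps} over them gives
\[
 0.35\leq1.1\,(M+1)\,2^{-\ell/(64\ln2)+O(\log\ell)} .
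\]
Hence $M\geq2^{\Omega(kh)}=S^{\Omega(\tau\log(1/\veps))}$.
\qed\smallskip

Theorem~\ref{thm:upper} is proved in the appendix.

\section{Extensions and Outlook}

\noindent{\bf Hierarchies of relaxations.}
Whittle's program keeps the state frequencies of single arms, and it can be strengthened by keeping joint frequencies of $n$-tuples of arms \cite{bnm}. With ages truncated at $W$, the $n$-th program has size $(SW)^{O(n)}$. For $W$ as in Theorem~\ref{thm:upper}, Theorem~\ref{thm:lp} shows that accuracy $\veps$ requires $n=\Omega(\Tmix\log\frac1\veps)$. We do not know whether semidefinite programs can do better.\smallskip

\noindent{\bf Other ranges of the parameters.}
The instances of Theorem~\ref{thm:lp} have many arms. It remains open whether linear representations need size $S^{\Omega(K)}$ when $K$ is much smaller than $\Tmix\log\frac1\veps$, as finite memories do. Also, Lemma~\ref{lem:embed} scales payoffs down polynomially, so our results say nothing about constant $\veps$.\smallskip

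\noindent{\bf Unrestricted learners.}
Our bounds concern the size of representations. They do not improve the $\Omega(\sqrt{ST})$ regret bound of \cite{oram} for arbitrary algorithms. A learner can store its recent observations in few bits and compute its decisions from them without ever listing the states. Theorem~\ref{thm:memory} shows that an episodic learner of polynomial size would have to work in such an implicit way, or else replan $T^{1-o(1)}$ times.

\begin{thebibliography}{10}

\bibitem{basu}
Basu, S., Sen, R., Sanghavi, S., Shakkottai, S.: Blocking bandits. In: NeurIPS (2019)

\bibitem{bnm}
Bertsimas, D., Ni\~no-Mora, J.: Restless bandits, linear programming relaxations, and a primal-dual index heuristic. Oper. Res. \textbf{48} (2000) 80--90

\bibitem{bfps}
Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. \textbf{40} (2015). Numbering as in arXiv:1204.0957

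\bibitem{fmptw}
Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM \textbf{62} (2015)

\bibitem{ggm}
Goel, A., Guha, S., Munagala, K.: How to probe for an extreme value. ACM Trans. Algorithms \textbf{7} (2010)

\bibitem{gmr}
Golowich, N., Moitra, A., Rohatgi, D.: Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735 (2022)

\bibitem{gms}
Guha, S., Munagala, K., Shi, P.: Approximation algorithms for restless bandit problems. J. ACM \textbf{58} (2010)

\bibitem{recharging}
Kleinberg, R., Immorlica, N.: Recharging bandits. In: FOCS (2018)

\bibitem{knr}
Kremer, I., Nisan, N., Ron, D.: On randomized one-round communication complexity. Comput. Complexity \textbf{8} (1999) 21--49

\bibitem{lsd}
Laforgue, P., Clerici, G., Cesa-Bianchi, N., Gilad-Bachrach, R.: A last switch dependent analysis of satiation and seasonality in bandits. In: AISTATS (2022)

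\bibitem{nhr}
Ng, A.Y., Harada, D., Russell, S.: Policy invariance under reward transformations: Theory and application to reward shaping. In: ICML (1999)

\bibitem{oram}
Ortner, R., Ryabko, D., Auer, P., Munos, R.: Regret bounds for restless Markov bandits. In: ALT (2012), arXiv:1209.2693. Journal version: Theoret. Comput. Sci. \textbf{558} (2014) 62--76

\bibitem{pats}
Papadimitriou, C.H., Tsitsiklis, J.N.: The complexity of optimal queuing network control. Math. Oper. Res. \textbf{24} (1999) 293--305

\bibitem{puterman}
Puterman, M.L.: Markov Decision Processes. Wiley (1994)

\bibitem{razborov}
Razborov, A.A.: On the distributional complexity of disjointness. Theoret. Comput. Sci. \textbf{106} (1992) 385--390

\bibitem{teli}
Tekin, C., Liu, M.: Optimal adaptive learning in uncontrolled restless bandit problems. arXiv:1107.4042 (2011)

\bibitem{whl}
Wang, S., Huang, L., Lui, J.C.S.: Restless-UCB, an efficient and low-complexity algorithm for online restless bandits. In: NeurIPS (2020), arXiv:2011.02664

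\bibitem{whittle}
Whittle, P.: Restless bandits: Activity allocation in a changing world. J. Appl. Probab. \textbf{25A} (1988) 287--298

\bibitem{yann}
Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. \textbf{43} (1991) 441--466

\end{thebibliography}

\begin{appendix}
\section{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Forgetting the Initial Distribution}
Let $V_L(\alpha)$ be the optimal expected $L$-step reward when the states at time $0$ have a known product distribution $\alpha$. We need a polynomial bound on the influence of $\alpha$. A bound of this kind is also stated in Appendix~B of \cite{whl}; we give a direct proof.

\begin{lemma}\label{lem:forget}
For all $L$ and all product distributions $\alpha$, $|V_L(\alpha)-L\rho^*|\leq H$.
\end{lemma}

\begin{proof}
We first show that $V_L(\alpha)\geq V_L(\alpha')-H$ for any two product distributions. Let the real arms $X_j$ start from $\alpha$. Simulate independent copies $X_j'$ started from $\alpha'$, and pull the arms that an optimal policy for $\alpha'$ requests. Show this policy $X_j'$ until the first pull of arm $j$ at which $X_j=X_j'$, and show it $X_j$ from then on. The switches happen at stopping times at which the two copies agree. So the policy faces independent chains started from $\alpha'$, and we lose at most $1$ for each pull of an arm before its switch.

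Fix $j$, and consider the variant in which arm $j$ is never switched. It coincides with the actual run up to that switch. In the variant, the times at which $j$ is pulled and the values of $X_j'$ are independent of $X_j$. Condition on them. Mean return times are at most $D+1$, so $\mu_j(s)\geq1/(D+1)$ for all $s$. Let $n:=\Tmix\lceil\log(D+2)\rceil$. By \eqref{eq:tmix}, every $n$-th pull finds $X_j=X_j'$ with probability at least $1/(2(D+1))$, whatever happened $n$ pulls earlier. The expected number of pulls before the switch is thus at most $2(D+1)n$. Summing over $j$ gives $H$.

The conditional distribution of the states given any history is again a product. Hence $i\inf_\alpha V_L(\alpha)\leq V_{iL}\leq i\sup_\alpha V_L(\alpha)$ for all $i$. Letting $i\to\infty$ places $L\rho^*$ between the infimum and the supremum, which differ by at most $H$.
\qed
\end{proof}

\subsubsection{The Aggregated MDP}
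For $\veps'>0$ let $W:=\Tmix\lceil\log(1/\veps')\rceil$. As in Section~5 of \cite{oram}, a state lists for each arm its last observation $s_j$ and the age $n_j$ of that observation. The entry is blank if $n_j>W$ or the arm has not been pulled. Pulling arm $j$ draws an observation from $P_j^{n_j}(s_j,\cdot)$, or from $\mu_j$ if the entry is blank, and pays the mean reward of that observation. The ages in a state are distinct, so there are at most $M(W)$ states. The transitions do not depend on $r$, and the rewards are linear in $r$.

Each state $x$ corresponds to a product distribution $\alpha_x$ at time $0$, with factors $P_j^{n_j-1}(s_j,\cdot)$ or $\mu_j$. Run any policy on the MDP from $x$ and on the bandit from $\alpha_x$. By \eqref{eq:tmix}, the two runs can be coupled so that they separate with probability at most $\veps'/2$ per step. Their expected $L$-step rewards therefore differ by at most $L^2\veps'/2$.

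\subsubsection{Choosing the Accuracy}
For (i), take $\veps'=T^{-2}$ and use an optimal $T$-step policy of the MDP, started in the all-blank state. This is a policy with at most $M(W)$ states. On the bandit it earns at least $V_T-1$, which is at least $T\rho^*-H-1$ by Lemma~\ref{lem:forget}.

For (ii), take $L=\lceil2H/\veps\rceil$ and $\veps'=\veps/L$. By Lemma~\ref{lem:forget}, the optimal $L$-step reward of the MDP from any state is within $H+L\veps/2\leq L\veps$ of $L\rho^*(r)$. So its optimal average reward from any state is within $\veps$ of $\rho^*(r)$, for every $r$. Its stationary state-action frequencies form the required representation.
\qed
\end{appendix}

\end{document}
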